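# How Many Moments Does Coverage Need in Online Reinforcement Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Foster, Bai, Jiang and Kakade showed that online reinforcement learning with a Bellman-complete class is sample-efficient when some unknown distribution dominates every occupancy measure pointwise. Offline learning needs much less, namely domination of second moments of the value functions. We determine how far the online result can be moved in that direction. Call an MDP *coverable at degree $k$*, with coefficient $C$, if one distribution per layer dominates all policies on every nonnegative degree-$k$ polynomial of the value functions. We prove that the best worst-case accuracy attainable without exponentially many episodes is
$$\Theta\big(\min\{1,\;H\sqrt C/k\}\big),$$
where $H$ is the horizon and the constants are universal. So no fixed degree suffices, even when actual policies generate the covering distributions. This settles the question of layerwise Bellman-residual coverage that Xie et al. left open. Conversely, their $T$-episode regret bound needs only degree about $\sqrt T$, and this degree is necessary.

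## 1 Introduction

A coverage condition compares the distribution $d^\pi$ of each policy with a reference distribution $\mu$. It asks that $\mathbb E_{d^\pi}[w]\le C\,\mathbb E_\mu[w]$ for certain nonnegative test functions $w$. Two choices of tests are standard:

- *Pointwise coverage* uses every nonnegative function, so it bounds the density ratio.
- *Function-aware coverage* uses only tests built from the learner's value functions, such as squared Bellman residuals or quadratic forms in the features.

Given samples from $\mu$ and a Bellman-complete class, either condition is enough (Chen and Jiang, 2019; Xie et al., 2023). The second is attractive because it ignores distinctions between states that no value function makes.

Xie et al. (2023) discovered that under pointwise coverage an online learner needs no samples from $\mu$. It is enough that $\mu$ exists, a property they named *coverability*. They also showed that existence is not enough when only squared residuals, summed over layers, are covered. They left open whether this failure persists under coverage at each layer, and which strengthenings of function-aware coverage restore a positive result. The standard function-aware tests are quadratic, which suggests the following question.

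> *How many moments of the value functions must a distribution cover before its existence helps an online learner?*

### 1.1 Our Results

We study coefficients $C_2\le C_3\le\dots\le C_{\mathsf{cov}}$, where $C_k$ uses polynomial tests of degree $k$. Let $\beta$ bound the log-size of the value class at each layer.

1. We prove (Section 3) that $C_k\le C$ leaves an error of order $\min\{1,H\sqrt C/k\}$ that no algorithm can remove in fewer than about $e^\beta/H$ episodes. With samples from $\mu$, the same instances can be solved to any accuracy in polynomially many samples.
2. We prove (Section 4) that this error is sharp up to a universal constant. The GOLF algorithm attains it for all $k$ at once.

These results have several consequences.

1. Residual coverage at every layer is insufficient for online learning, even with two actions and a constant coefficient (Proposition 2).
2. The minimax regret under $C_k\le C$ is $\Theta(T\min\{1,H\sqrt C/k\})+\widetilde\Theta(H\sqrt{CT\beta})$. The coverability rate therefore requires degree $\widetilde\Theta(\sqrt{T/\beta})$ (Corollary 8).
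3. A bound on the whole sequence $(C_k)$ guarantees learnability exactly when it is subquadratic along some subsequence (Corollary 9).

**Notation.** We write $[n]=\{1,\dots,n\}$, $e_v$ for a standard basis vector, $\mathbf 1$ for the all-ones vector, and $\mathrm i$ for the imaginary unit. Degree means total degree. A tilde hides powers of $\log T$.

## 2 Background: Online Learning, Coverage, and Moments

**Markov decision processes.** We use the model of Xie et al. An MDP has horizon $H$, countable state layers $\mathcal X_h$, a finite action set $\mathcal A$, and a fixed initial state $x_1$. Rewards are deterministic and nonnegative, and they sum to at most $1$ on every trajectory. A policy $\pi$ has value $J(\pi)$ and state-action occupancies $d_h^\pi$. The Bellman operator is
$$(\mathcal T_hg)(x,a)=R_h(x,a)+\mathbb E\big[\max_{a'}g(x',a')\mid x,a\big].$$

### 2.1 Online Reinforcement Learning

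In episode $t$ the learner runs a policy $\pi^t$ and sees its trajectory. Its regret is $\mathrm{Reg}=\sum_{t\le T}(J(\pi^\star)-J(\pi^t))$.

The learner knows a finite class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$ of $[0,1]$-valued functions, with $\mathcal F_{H+1}=\{0\}$. Throughout, $\beta\ge1$ is an upper bound on $\max_h\log|\mathcal F_h|$. Unless stated otherwise, $\Pi$ consists of the greedy policies $\pi_f$ for $f\in\mathcal F$, with ties broken in a fixed order.

**Assumption 1 (Completeness).** $\mathcal T_h\mathcal F_{h+1}\subseteq\mathcal F_h$ for every $h$.

In particular, $Q^\star\in\mathcal F$.

### 2.2 Coverage Conditions

The coverability coefficient is
$$C_{\mathsf{cov}}=\inf_\mu\sup_{h,\,\pi\in\Pi}\|d_h^\pi/\mu_h\|_\infty .$$
Xie et al. show that it equals $\max_h\sum_{x,a}\sup_{\pi\in\Pi}d_h^\pi(x,a)$.

*Layerwise residual coverage* asks only that, for all $h$, $\pi\in\Pi$ and $f\in\mathcal F$,
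$$\mathbb E_{d_h^\pi}\big[(f_h-\mathcal T_hf_{h+1})^2\big]\le C\,\mathbb E_{\mu_h}\big[(f_h-\mathcal T_hf_{h+1})^2\big].\tag{1}$$
Their generalized concentrability is the weaker condition in which both sides are summed over $h$. They show that under this condition and Assumption 1, $\mathrm{poly}(C,H,\log|\mathcal F|,1/\varepsilon)$ samples from $\mu$ yield an $\varepsilon$-optimal policy.

We call $\mu$ *admissible* if each $\mu_h$ is the layer-$h$ occupancy of some Markov policy, which may depend on $h$.

### 2.3 The Degree-$k$ Coverability Coefficient

Collect the predictions of the class in the vector $\phi_h(x,a)=(g(x,a))_{g\in\mathcal F_h}\in[0,1]^{\mathcal F_h}$.

**Definition 1.** For $k\ge2$, let $C_k(\mu)$ be the least $C$ such that
$$\mathbb E_{d_h^\pi}[p(\phi_h)]\le C\,\mathbb E_{\mu_h}[p(\phi_h)]$$
for all $h$, all $\pi\in\Pi$, and all polynomials $p$ of degree at most $k$ that are nonnegative on $[0,1]^{\mathcal F_h}$. Set $C_k=\inf_\mu C_k(\mu)$.

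A single test may involve every function in $\mathcal F_h$, with arbitrary coefficients. Clearly $C_2\le C_3\le\dots\le C_{\mathsf{cov}}$.

Under Assumption 1, a Bellman residual is a difference of two coordinates of $\phi_h$. Hence $C_2(\mu)\le C$ implies (1). It also implies the feature coverage condition $\mathbb E_{d_h^\pi}[\psi\psi^\top]\preceq C\,\mathbb E_{\mu_h}[\psi\psi^\top]$ for any features $\psi$ in the span of $\mathcal F_h$.

## 3 Low-Degree Coverage Limits the Accuracy of Online Exploration

### 3.1 Main Result

**Theorem 1.** Let $A,k\ge2$, $D\ge1$ and $H\ge2D$ be integers, and let $C\ge112$. There are a class $\mathcal F$ with $|\mathcal F_h|\le A^D$ and a finite family $\mathcal M$ of MDPs, with horizon $H$ and $A$ actions, such that the following hold.

1. Every $M\in\mathcal M$ satisfies Assumption 1 and has a distribution $\mu$ with $C_k(\mu)\le C$, even when $\Pi$ contains all policies. If $C\ge8D$, then $\mu$ is admissible.
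2. If $M$ is drawn uniformly from $\mathcal M$, then for every algorithm and every $t\le A^D/(2H)$,
$$\mathbb E\big[J(\pi^\star)-J(\pi^t)\big]\ \ge\ \frac1{312}\min\Big\{1,\frac{H\sqrt C}{Dk}\Big\}.$$

The bound also applies to a policy returned after $t-1$ episodes, since that policy could be played next. Three choices of parameters are of interest.

- With $D=1$, the error is of order $\min\{1,H\sqrt C/k\}$ and lasts for $A/(2H)$ episodes, while $\log|\mathcal F_h|\le\log A$.
- With $A=2$ and $D=\lceil\log_2(2HT)\rceil\le H/2$, two actions give the same error for $T$ episodes, up to a factor of $D$.
- With $A=2$ and $D=\lfloor H/2\rfloor$, any fixed degree leaves a constant error for $2^{\Omega(H)}$ episodes.

A simple variant of the construction answers the layerwise question directly.

**Proposition 2.** For every even $H$ there are a family of two-action MDPs and a complete class with $|\mathcal F_h|\le2^{H/2}$ with the following properties. In each MDP, an admissible $\mu$ satisfies (1) for all policies with $C=8$. On a uniformly random member of the family, every algorithm has expected suboptimality at least $1/8$ in each episode $t\le2^{H/2}/(2H)$.

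### 3.2 Proof of Theorem 1: Why Do Low Moments Miss Hard Exploration?

**One distribution covers arbitrarily many spikes.** In a search among $N$ alternatives, trying alternative $v$ separates only the $v$-th value function from the others. After recentering, the prediction vector is a spike $se_v$. Covering all spikes pointwise costs a factor of $N$. The key lemma says that for polynomial tests the cost does not depend on $N$. It is proved in Appendix A.

**Lemma 3 (Covering spikes).** Let $N,k\ge1$ and $s\in(0,1]$. There is a countably supported distribution $\nu$ on $[-1,1]^N$, with $\nu(\{0\})\ge1/3$, such that every real polynomial $p$ of degree at most $k$ satisfies
$$|p(se_v)+p(-se_v)-2p(0)|\le10k^2s^2\,\mathbb E_\nu|p|\qquad\text{for all }v\in[N].$$
In particular, if $p\ge0$ on $[-1,1]^N$, then
$$p(se_v)\le(6+10k^2s^2)\,\mathbb E_\nu[p].\tag{2}$$

We will place search problems with gap of order $\sqrt C/k$ in series. States with predictions distributed as $\nu$ will cover them. Those states would give away the solutions, so we hide them behind a door that has no effect on values.

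**Construction.** Let $L=\lfloor H/D\rfloor-1$, so that $L\ge H/(3D)$. Set
$$s=\min\Big\{\frac1L,\frac{\sqrt C}{13k}\Big\},\qquad\Delta=\frac s4,\qquad c_\ell=\frac14+(L-\ell)\Delta\quad(0\le\ell\le L).$$
Then $c_\ell\in[1/4,1/2]$. For $j\in[D]$, let $\nu_j$ be the distribution of Lemma 3 with coordinates indexed by the action strings $\mathcal A^j$.

Divide the layers into blocks $\ell=0,\dots,L$. Layer $h=\ell D+j$ is step $j\in[D]$ of block $\ell$. After block $L$, all transitions lead to a zero-reward sink, and any remaining layers have $\mathcal F_h=\{0\}$.

An MDP in $\mathcal M$ is specified by secret strings $w_0,\dots,w_L\in\mathcal A^D$. Each block contains a tree, whose states at step $j$ are the strings $u\in\mathcal A^{j-1}$. The episode starts at the root of block $0$. For $j<D$, action $a$ leads from $u$ to $ua$. At step $D$, the action selects the leaf $ua$, with the following effect.

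- In block $0$, the leaf $w_0$ is the *door*. It leads to the lobby (described next) with probability $c_0$, and to the sink otherwise. Every other leaf leads to the root of block $1$.
- In block $\ell\ge1$, the leaf pays $\Delta\,\mathbb 1\{ua=w_\ell\}+\frac14\mathbb 1\{\ell=L\}$. If $\ell<L$, it leads to the next root.

Blocks $\ell\ge1$ also contain the sink and two further kinds of state. At step $j$, each of these carries a vector $z\in[-1,1]^{\mathcal A^j}$.

- A state $\mathrm{track}(z)$ ignores the action. For $j<D$ it leads to $\mathrm{track}(z')$, where $z'_{vb}=z_v$ for all $v\in\mathcal A^j$ and $b\in\mathcal A$. For $j=D$ it pays $c_\ell+z_{w_\ell}/4$ and leads to the sink.
- A state $\mathrm{lobby}(z)$ is always entered with a fresh draw $z\sim\nu_j$. One action, *probe*, has the reward and transition of $\mathrm{track}(z)$. All other actions *wait*, which leads to the lobby of the next layer. At the last step of block $L$, waiting pays $1$ instead.

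All other rewards are zero. We include only the countably many vectors $z$ that can arise. The total reward is at most $c_0$ along the trees, and at most $1$ through the door.

In block $0$, let $\mathcal F_h$ contain only the constant $c_0$. At step $j$ of block $\ell\ge1$, let $\mathcal F_h=\{f_v:v\in\mathcal A^j\}$, defined as follows.

| State-action pair | $f_v$ | $\phi_h$ |
|---|---|---|
| tree state $u$, action $a$ | $c_\ell+\Delta\,\mathbb 1\{ua=v\}$ | $c_\ell\mathbf 1+se_{ua}/4$ |
| $\mathrm{track}(z)$, or probing at $\mathrm{lobby}(z)$ | $c_\ell+z_v/4$ | $c_\ell\mathbf 1+z/4$ |
| waiting in the lobby | $1$ | $\mathbf 1$ |
| sink | $0$ | $0$ |

Neither the state space nor $\mathcal F$ depends on the secrets.

If $C<8D$, we *close the door*, meaning that $w_0$ leads to the next root like any other leaf.

**Completeness.** Every function in the class has maximum $1$ at lobby states. It has maximum $c_\ell+\Delta=c_{\ell-1}$ at the root of block $\ell\ge1$. There are three cases.

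- At step $j<D$ of block $\ell\ge1$, checking the four rows gives $\mathcal T_hf_{vb}=f_v$.
- At step $D$ of block $\ell\ge1$, every next-layer function backs up to $f_{w_\ell}$.
- In block $0$, every backup is the constant $c_0$. At the door this holds because the backup is $c_0\cdot1+(1-c_0)\cdot0$.

So Assumption 1 holds, and $J(\pi^\star)=c_0=\frac14+L\Delta$.

**Coverage.** In block $0$ and after block $L$, the vector $\phi_h$ is constant, so any occupancy serves as $\mu_h$.

Now let $h$ be step $j$ of block $\ell\ge1$. Fix a test polynomial $p$ and write $\tilde p(z)=p(c_\ell\mathbf 1+z/4)$. This polynomial has degree at most $k$ and is nonnegative on $[-1,1]^{\mathcal A^j}$.

If the door is closed, only tree states are reachable at layer $h$. Let $\mu_h$ probe at $\mathrm{lobby}(z)$ with $z\sim\nu_j$. Then (2) gives
$$C_k(\mu)\le6+10k^2s^2\le C.\tag{3}$$

Suppose the door is open. For $i\le j$, let $\rho_i$ be the law obtained by drawing $z\sim\nu_i$ and copying it along the track to step $j$. Thus $\rho_j=\nu_j$.

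The lobby vector at step $i$ is a fresh draw and $\tilde p\ge0$. So, under any policy, trajectories that probe at step $i$ of this block contribute at most $\mathbb E_{\rho_i}[\tilde p]$. Tree states are handled by (2). Therefore
$$\mathbb E_{d_h^\pi}[p(\phi_h)]\le(7+10k^2s^2)\,\mathbb E_{\nu_j}[\tilde p]+\sum_{i<j}\mathbb E_{\rho_i}[\tilde p]+p(\mathbf 1)+p(0).$$

Let $\mu_h$ be the occupancy of the following policy. It selects $w_0$. If it reaches the lobby, it probes at layer $h$ with probability $1/2$, and at each earlier step of block $\ell$ with probability $1/(2D)$. With the remaining probability, which is at least $1/(2D)$, it keeps waiting. This policy is Markov, because it can be run with a layer-dependent probing probability. Since $c_0\in[1/4,1/2]$,
$$\mathbb E_{\mu_h}[p(\phi_h)]\ge\frac18\mathbb E_{\nu_j}[\tilde p]+\frac1{8D}\Big(\sum_{i<j}\mathbb E_{\rho_i}[\tilde p]+p(\mathbf 1)\Big)+\frac12p(0).$$
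Comparing the two displays term by term gives $C_k(\mu)\le\max\{56+80k^2s^2,\,8D\}\le C$.

**Suboptimality.** Say that an episode *hits* if it selects a secret leaf. An episode without a hit earns exactly $1/4$. An episode that stays in the trees earns at most $c_0$, and one that takes the door earns at most $c_0$ in conditional expectation. Hence every policy satisfies
$$J(\pi^\star)-J(\pi)\ge L\Delta\cdot\mathbb P^\pi(\text{no hit}).$$

Fix the learner's randomness, and run it for $t$ episodes on trees with no secret leaves. It selects at most $t$ leaves in each block, and these lists do not depend on the secrets. If no list contains its block's secret, the real run is identical.

The probability of a hit in the first $t$ episodes is therefore at most $(L+1)t/A^D\le1/2$. It follows that
$$\mathbb E[J(\pi^\star)-J(\pi^t)]\ge\frac{L\Delta}2=\frac{Ls}8.\tag{4}$$
Finally, $Ls/8=\min\{1/8,\ L\sqrt C/(104k)\}$ and $L\ge H/(3D)$. ∎

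The completeness argument and (4) hold for any $s\le1/L$ and any distributions $\nu_j$. We use this again below.

## 4 Is High-Degree Coverage Sufficient?

We now match Theorem 1 using GOLF (Jin et al., 2021). For a failure probability $\eta\in(0,1)$, let $\Lambda=2\beta+\log(H/\eta)$. Define
$$\mathcal L_h^t(g,g')=\sum_{i\le t}\Big(g(x_h^i,a_h^i)-r_h^i-\max_{a}g'(x_{h+1}^i,a)\Big)^2,$$
$$\mathcal F^t=\Big\{f\in\mathcal F:\ \mathcal L_h^t(f_h,f_{h+1})-\min_{g\in\mathcal F_h}\mathcal L_h^t(g,f_{h+1})\le4\Lambda\ \text{ for all }h\Big\}.$$
In episode $t$, GOLF picks $f^t\in\mathcal F^{t-1}$ maximizing $\max_af_1(x_1,a)$, and plays $\pi_{f^t}$.

**Theorem 4.** Under Assumption 1, with probability at least $1-\eta$, GOLF satisfies the following for all $k\ge2$ simultaneously:
$$\mathrm{Reg}\le29\,\frac{HT\sqrt{C_k}}k+32\,H\sqrt{C_k\,T\,\Lambda\log_2k}.$$

For $T>\Lambda$, the choice $k=\lceil\sqrt{T/\Lambda}\,\rceil$ recovers Theorem 1 of Xie et al. with $C_k$ in place of $C_{\mathsf{cov}}$.

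**A potential built from future residuals.** The proof of Xie et al. tracks how often *past* policies visit each state. These counts need not be functions of $\phi_h$, so polynomial tests cannot see them. We instead track the squared *future* residuals at each state, which form a quadratic polynomial in $\phi_h$.

**Lemma 5 (Polynomial potential).** Let $d^1,\dots,d^T,\mu$ be distributions, let $\delta_1,\dots,\delta_T$ be $[-1,1]$-valued functions, and let $k\ge2$. Suppose that:

- $\sum_{i<t}\mathbb E_{d^i}[\delta_t^2]\le B$ for all $t$;
- $\mathbb E_{d^t}[P^2]\le C\,\mathbb E_\mu[P^2]$ for all $t$ and every polynomial $P$ in $(\delta_1,\dots,\delta_T)$ of degree at most $k/2$.

Then
$$\sum_{t}\mathbb E_{d^t}|\delta_t|\le\frac{29\,T\sqrt C}k+\sqrt{52\,CT(B+1)\log_2k}.$$

**Proof.** Let $S_t=\sum_{r=t}^T\delta_r^2\in[0,T]$. Exchanging the order of summation gives
$$\sum_t\mathbb E_{d^t}[S_t]=\sum_r\sum_{t\le r}\mathbb E_{d^t}[\delta_r^2]\le T(B+1).\tag{5}$$

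For an integer $n\ge1$, let $q_n$ be the Fejér polynomial of degree $n-1$, defined by
$$q_n(\sin^2\theta)=\frac{\sin^2n\theta}{n^2\sin^2\theta}.$$
On $[0,1]$ it satisfies $0\le q_n(y)\le\min\{1,1/(n^2y)\}$. Also $q_n(y)\ge4/\pi^2$ for $y\le1/n^2$. Indeed, in that case we can take $0\le\theta\le\pi/(2n)$, so $\sin n\theta\ge\frac2\pi n\sin\theta$.

Suppose $4n-2\le k$, and put $\lambda=T/n^2$. The polynomial $P_t=\delta_t\,q_n(S_t/T)$ has degree at most $2n-1\le k/2$. At every point,
$$\sum_tP_t^2\le\sum_t(S_t-S_{t+1})\min\{1,\lambda/S_t\}^2\le\int_0^\infty\min\{1,\lambda/y\}^2\,dy=2\lambda .$$
Changing measure to $\mu$ in each term yields
$$\sum_t\mathbb E_{d^t}\big[\delta_t^2\,\mathbb 1\{S_t\le\lambda\}\big]\le\frac{\pi^4}{16}\,C\,\mathbb E_\mu\Big[\sum_tP_t^2\Big]\le13\,C\lambda.\tag{6}$$

Let $m$ be the largest integer with $4\cdot2^m-2\le k$. Then $2^m>k/8$ and $0\le m\le\log_2k$. Inequality (6) holds for $\lambda_j=T/4^j$ with $j=0,\dots,m$. By Cauchy–Schwarz,
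$$\sum_t\mathbb E_{d^t}\big[|\delta_t|\,\mathbb 1\{S_t\le\lambda_m\}\big]\le\sqrt{13\,CT\lambda_m}\le\frac{29\,T\sqrt C}{k}.$$

On the event $\lambda_{j+1}<S_t\le\lambda_j$ we have $1/S_t\le4/\lambda_j$. Applying (6) for each $j<m$ gives
$$\sum_t\mathbb E_{d^t}\Big[\frac{\delta_t^2}{S_t}\,\mathbb 1\{S_t>\lambda_m\}\Big]\le52\,Cm.$$
By Cauchy–Schwarz and (5), the events $\{S_t>\lambda_m\}$ contribute at most $\sqrt{52\,Cm\,T(B+1)}$ to the sum. ∎

We also need the standard confidence-set guarantee of Jin et al. (2021). Appendix B proves it with the per-layer constants used here.

**Lemma 6.** With probability at least $1-\eta$, the following hold for all $t$. First, $Q^\star\in\mathcal F^t$. Second, every $f\in\mathcal F^t$ satisfies $\sum_{i\le t}\mathbb E_{d_h^{\pi^i}}[(f_h-\mathcal T_hf_{h+1})^2]\le18\Lambda$ for all $h$.

**Proof of Theorem 4.** Work on the event of Lemma 6, and let $\delta_h^t=f_h^t-\mathcal T_hf_{h+1}^t$. Optimism and the telescoping identity of Jiang et al. (2017, Lemma 1) give
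$$J(\pi^\star)-J(\pi^t)\le\max_af_1^t(x_1,a)-J(\pi^t)=\sum_h\mathbb E_{d_h^{\pi^t}}[\delta_h^t].$$
By completeness, each $\delta_h^t$ is a $[-1,1]$-valued linear form in $\phi_h$. So for any $\mu$, Lemma 5 applies at each layer with $C=C_k(\mu)$ and $B=18\Lambda$. Sum over $h$, use $52(18\Lambda+1)\le32^2\Lambda$, and take the infimum over $\mu$. ∎

The upper bound uses only squares as tests, while the hard instances cover all nonnegative polynomials. Both theorems therefore hold if Definition 1 is restricted to squares.

## 5 Sharp Thresholds for Weakening Coverability

### 5.1 The Minimax Regret

Theorem 1 matches the first term in Theorem 4. The second term is also necessary up to logarithms, including its factor of $H$. The proof is elementary and is given in Appendix C.

**Proposition 7.** Let $H\ge2$, $C\ge4$, $\beta\ge\log T$ and $T\ge H^2C\beta$. There is a family of MDPs satisfying Assumption 1 and $C_{\mathsf{cov}}\le C$ on which every algorithm has worst-case expected regret $\Omega(H\sqrt{CT\beta/\log T})$.

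Let $\mathfrak R$ be the minimax expected regret over complete MDPs with $C_k\le C$, for the worst choice of state space, action set and class with $\log|\mathcal F_h|\le\beta$.

**Corollary 8.** Let $H,k\ge2$, $C\ge112$, $\beta\ge\log(2HT)$ and $T\ge H^2C\beta$. Up to universal constants,
$$T\min\Big\{1,\frac{H\sqrt C}k\Big\}+H\sqrt{\frac{CT\beta}{\log T}}\ \lesssim\ \mathfrak R\ \lesssim\ T\min\Big\{1,\frac{H\sqrt C}k\Big\}+H\sqrt{CT\beta\log T}.$$

**Proof.** For the lower bound, combine Proposition 7 with Theorem 1 at $D=1$ and $A=2HT$. For the upper bound, use $\mathrm{Reg}\le T$ and Theorem 4 with $\eta=1/T$ at degree $\min\{k,T\}$. ∎

So the rate $H\sqrt{CT\beta\log T}$ holds once $k\ge\sqrt{T/\beta}$. Whenever that rate is $o(T)$, it fails for $k=o(\sqrt{T/(\beta\log T)})$.

### 5.2 Quadratic Growth Is the Boundary of Learnability

**Corollary 9.** Fix $\gamma:\{2,3,\dots\}\to[12,\infty)$, and consider complete problems with $C_k\le\gamma(k)$ for every $k$.

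1. If $\inf_k\gamma(k)/k^2=0$, then for all $H$ and $\varepsilon$, GOLF finds an $\varepsilon$-optimal mixture of policies with probability $1-\eta$ in $O_{\gamma,H,\varepsilon}(\beta+\log(1/\eta))$ episodes.
2. Otherwise, there is an $\varepsilon>0$ depending only on $\gamma$ such that expected suboptimality below $\varepsilon$ requires $\Omega(e^\beta)$ episodes, already for $H=2$.

**Proof.** For the first part, choose $k$ with $29H\sqrt{\gamma(k)}/k\le\varepsilon/2$. Apply Theorem 4 and return the uniform mixture of the policies played.

For the second part, pick $c\in(0,1]$ with $\gamma(k)\ge ck^2$ for all $k$. Use the construction of Section 3.2 with the door closed, $D=L=1$, $A=\lfloor e^\beta\rfloor$ and $s=\sqrt{c/20}$. Include the lobby states for every $k$, which are still countably many. By the first inequality in (3), $C_k\le6+ck^2/2\le\gamma(k)$ for all $k$. By (4), the expected suboptimality is at least $s/8$ in each episode $t\le A/4$. ∎

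## 6 Discussion

An offline learner needs coverage of second moments to reach any accuracy. An online learner who knows only that the covering distribution exists needs moments up to degree of order $H\sqrt C/\varepsilon$ to reach accuracy $\varepsilon$.

### 6.1 Related Work

**Coverage in online RL.** The closest work is Xie et al. (2023). Their lower bound uses a binary tree with indicator value functions, in the tradition of Krishnamurthy et al. (2016), and we reuse that building block. Their coverage argument depends on summing over layers and has coefficient $H$. Theorem 4 follows their regret decomposition but replaces their potential argument. Proposition 7 repeats their rare-state example across layers and contexts; for contextual bandits, see Agarwal et al. (2012).

Later work studies $L_p$ and $L_1$ variants of coverability (Liu et al., 2023; Amortila et al., 2024) and other algorithms for coverable MDPs (Liu et al., 2025). Those variants constrain density ratios, whereas Definition 1 constrains only moments.

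**Function-aware coverage with data.** Residual and feature coverage are widely used when samples from $\mu$ are available, for example in hybrid RL (Song et al., 2023) and linear off-policy evaluation (Amortila et al., 2026). In supervised learning, Kalavasis et al. (2024) prove change-of-measure inequalities for low-degree polynomials without bounded density ratios.

**The polynomial method.** The factor $k^2$ in Lemma 3 is analogous to the quadratic relation between sensitivity and degree (Nisan and Szegedy, 1994), which underlies polynomial lower bounds for quantum search (Beals et al., 2001). Obtaining the product $k^2s^2$ resembles a composition theorem for the approximate degree of OR (Ben-David et al., 2018).

Our proof of the lemma combines two classical tools. One is the Riesz–Boas interpolation proof of Bernstein's inequality (Boas, 1954). The other is Neumann's addition formula for Bessel functions, which describes the continuous-time quantum walk on the integers.

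### 6.2 Future Directions

- *Logarithmic factors.* The $\sqrt T$ terms in Corollary 8 differ by a factor of $\log T$. With two actions, Theorem 1 also loses a factor of $\log(HT)$ in the linear term. We do not know whether these gaps can be closed.
- *Low-dimensional features.* Our hard classes are linear in $\phi_h$, which has dimension up to $A^D$. They show that feature coverage cannot give bounds polynomial in $C$, $H$ and $\log|\mathcal F|$ alone. They do not address bounds that may also grow with the feature dimension.

## Appendix A: Proofs from Section 3

**Proof of Lemma 3.** Let $\alpha=\arcsin s\le\pi s/2$ and $K=k\alpha$.

*Step 1: a random integer that produces squares.* Let $n$ be a random integer with $\mathbb P(n=0)=1/3$ and $\mathbb P(n=r)=2/(\pi^2r^2)$ for $r\ne0$. These probabilities sum to one. The Fourier series
$$x^2=\frac{\pi^2}3+2\sum_{r\ne0}\frac{(-1)^re^{\mathrm irx}}{r^2}\qquad(|x|\le\pi)$$
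gives, at $x=\pi\omega/K$,
$$\omega^2=K^2\,\mathbb E\big[(-1)^ne^{\mathrm i\pi n\omega/K}\big]\qquad\text{for }|\omega|\le K.\tag{7}$$

*Step 2: a family of distributions on the integers.* For $\tau\in\mathbb R$, expand $e^{\mathrm i\tau\sin\theta}=\sum_{r\in\mathbb Z}a_r(\tau)e^{\mathrm ir\theta}$. The coefficients $a_r$ are the Bessel functions of the first kind. By Parseval's identity, for every real $\varphi$,
$$\sum_r|a_r(\tau)|^2e^{\mathrm ir\varphi}=\frac1{2\pi}\int_0^{2\pi}e^{\mathrm i\tau(\sin(\theta+\varphi)-\sin\theta)}\,d\theta.\tag{8}$$
Taking $\varphi=0$ shows that $(|a_r(\tau)|^2)_{r\in\mathbb Z}$ is a probability distribution.

*Step 3: the distribution $\nu$.* Draw $n$. Then draw $W_1,\dots,W_N$ independently from the distribution of Step 2 with $\tau=\pi n/K$. For $I\subseteq[N]$, define $Z^I\in[-1,1]^N$ by
$$Z^I_j=\sin(\alpha W_j)\,\mathbb 1\{j\in I\}.$$
Let $\nu$ be the law of $Z^I$ when $I$ is an independent, uniformly random subset of $[N]$. Its support is countable. If $n=0$, then every $W_j$ is zero, so $\nu(\{0\})\ge1/3$.

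*Step 4: an exact identity.* We claim that for every fixed $I$,
$$\sum_{j\in I}\big(2p(0)-p(se_j)-p(-se_j)\big)=2K^2\,\mathbb E\big[(-1)^np(Z^I)\big].\tag{9}$$

The function $G(y)=p(\sin y_1,\dots,\sin y_N)$ is a finite linear combination of characters $e^{\mathrm i\langle m,y\rangle}$ with $m\in\mathbb Z^N$ and $\|m\|_1\le k$. Both sides of (9) are linear in $G$. They evaluate it at the points $0$, $\pm\alpha e_j$ and $\alpha\sum_{j\in I}W_je_j$. So it suffices to check a single character.

For a character, the left side equals $2\sum_{j\in I}(1-\cos\alpha m_j)$.

For the right side, take independent uniform angles $\theta_j$ and set
$$Y=\sum_{j\in I}\big(\sin(\theta_j+\alpha m_j)-\sin\theta_j\big).$$
By (8) and conditional independence,
$$\mathbb E\big[e^{\mathrm i\alpha\sum_{j\in I}m_jW_j}\,\big|\,n\big]=\mathbb E_\theta\big[e^{\mathrm i\pi nY/K}\big].$$
Since sine is $1$-Lipschitz, $|Y|\le\alpha\|m\|_1\le K$. By (7), the right side of (9) therefore equals $2\,\mathbb E[Y^2]$. The summands of $Y$ are independent with mean zero, and the $j$-th has second moment $1-\cos\alpha m_j$. This proves (9).

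*Step 5: isolating one coordinate.* Subtract (9) for $I\setminus\{v\}$ from (9) for $I\cup\{v\}$, and average over a uniform $I$. The laws of these two random sets average to the uniform law. Hence
$$|p(se_v)+p(-se_v)-2p(0)|\le2K^2\Big(\mathbb E|p(Z^{I\cup\{v\}})|+\mathbb E|p(Z^{I\setminus\{v\}})|\Big)=4K^2\,\mathbb E_\nu|p|.$$
Finally, $4K^2\le\pi^2k^2s^2\le10k^2s^2$.

If $p\ge0$ on the cube, then $p(-se_v)\ge0$ and $p(0)\le3\,\mathbb E_\nu[p]$. This gives (2). ∎

**Proof of Proposition 2.** Use the construction of Section 3.2 with the door open, $A=2$, $D=H/2$, $L=1$ and $s=1$. Take $\nu_j$ to be uniform on $\{-1,1\}^{\mathcal A^j}$. Completeness holds as before, and (4) gives suboptimality at least $1/8$.

Residuals vanish in block $0$. In block $1$, a nonzero residual has the form $f_v-f_{v'}$ with $v\ne v'$, and its square is at most $1/4$ everywhere. Since $c_0=1/2$, the admissible $\mu_h$ of Section 3.2 probes at layer $h$ with probability $1/4$. Therefore
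$$\mathbb E_{\mu_h}[(f_v-f_{v'})^2]\ge\frac14\cdot\frac{\mathbb E(z_v-z_{v'})^2}{16}=\frac1{32}.$$
So (1) holds with $C=8$. ∎

## Appendix B: Proofs from Section 4

**Proof of Lemma 6.** Fix $h$, $g\in\mathcal F_h$ and $g'\in\mathcal F_{h+1}$, and let $\delta=g-\mathcal T_hg'$. Let $y_i=r_h^i+\max_ag'(x_{h+1}^i,a)\in[0,2]$. Evaluating functions at $(x_h^i,a_h^i)$, put
$$X_i=(g-y_i)^2-(\mathcal T_hg'-y_i)^2=\delta^2+2\delta\cdot(\mathcal T_hg'-y_i).$$

Given the past and $(x_h^i,a_h^i)$, the last factor has mean zero and lies in an interval of length $2$. By Hoeffding's lemma, the conditional mean of $e^{-X_i/4}$ is at most $e^{-\delta^2/8}$. This is at most $1-\delta^2/9$ because $\delta^2\le1$. Hence
$$\exp\Big(\sum_{i\le t}\Big(\tfrac19\mathbb E_{d_h^{\pi^i}}[\delta^2]-\tfrac14X_i\Big)\Big)$$
is a nonnegative supermartingale.

Apply Ville's inequality and a union bound over at most $He^{2\beta}$ triples $(h,g,g')$. With probability at least $1-\eta$, for all triples and all $t$,
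$$\sum_{i\le t}X_i\ge\frac49\sum_{i\le t}\mathbb E_{d_h^{\pi^i}}[\delta^2]-4\Lambda.$$

Taking $g'=Q^\star_{h+1}$ and any $g$ shows that $Q^\star\in\mathcal F^t$. For $f\in\mathcal F^t$, take $(g,g')=(f_h,f_{h+1})$. Since $\mathcal T_hf_{h+1}\in\mathcal F_h$, we have $\sum_{i\le t}X_i\le4\Lambda$, and the bound $18\Lambda$ follows. ∎

## Appendix C: Proofs from Section 5

**Proof of Proposition 7.** Set
$$m=\lfloor\beta/\log T\rfloor,\qquad A=\lfloor\sqrt{CT/m}\rfloor,\qquad q=\frac{mA}{8T}.$$
The hypotheses give $1\le m\le\beta$, $8\le A\le T$ and $q\le1/(8H)$.

There are $A$ actions. Each layer has a corridor state and a sink, and each layer $h\ge2$ also has $m$ bandit states. The episode starts in the corridor, which pays nothing and ignores actions. From the corridor, the process either stays in the corridor or moves to a bandit state of the next layer. The probabilities are chosen so that each bandit state is reached with overall probability $q/m$, which is possible because $(H-1)q\le1$.

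Each bandit state has a secret action, chosen independently and uniformly. That action pays $1$ and the others pay $0$. All actions then lead to the sink.

On the corridor and the sink, $Q^\star$ depends on neither the action nor the secrets. Let $\mathcal F_h$ consist of the functions that equal $Q_h^\star$ there and equal the indicator of some action at each bandit state. Then $\log|\mathcal F_h|\le m\log A\le\beta$. Every such function has maximum $V^\star$ at every state, so it backs up to $Q^\star$, and completeness holds. The formula in Section 2.2 gives $C_{\mathsf{cov}}\le1+qA\le1+C/8\le C$.

Fix a bandit state. Its visits are independent across episodes and independent of the secrets, and their expected number is $Tq/m=A/8$. So the learner tries its secret action with probability at most $1/8$. After the first success, at most $A/8$ further visits are expected.

The learner therefore collects at most $\frac18(1+A/8)\le A/32$ at this state in expectation, while the optimal policy collects $A/8$. Summing over the $(H-1)m$ bandit states gives
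$$\mathbb E[\mathrm{Reg}]\ge\frac3{32}(H-1)\,mA=\Omega\Big(H\sqrt{CT\beta/\log T}\Big).\qquad∎$$
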